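# THE PRICE OF FORGETTING IN LEARNING A HYPERPLANE FROM NORMAL DATA

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Breiman and Wurtele [4] proved the convergence of a rule which learns a separating hyperplane while storing nothing but its latest estimate. Such a rule throws its observations away, and one would like to know how much accuracy must go with them, however well the rule is designed. This question is answered here for independent standard normal attribute vectors whose dimension $m$ tends to infinity, the hyperplane passing through the origin with uniformly random orientation.

The answer is an explicit curve $e(\alpha)$. Every learner which reads $n$ observations once, carrying $o(m^2)$ bits from each to the next, has expected error at least $(1-o(1))\,e(n/m)$. This holds uniformly in $n$, with no restriction on the updating rule, the computing time or the form of the final classifier (Theorem 2). The bound is attained by a rule that keeps one vector when $n/m$ has a finite positive limit, and by a rule that keeps two vectors whenever $\log n=o(m)$ (Theorem 1).

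For correctly labelled data $e(\alpha)\approx0.883/\alpha$ for large $\alpha$, while the known curve for the best learner with unlimited memory is about $0.442/\alpha$. The limiting ratio is exactly two, and it remains two if labels are reversed at random at any fixed rate below one half. Thus, in high dimension and at small error, forgetting costs half of the sample. Enlarging the memory from one vector to any $o(m^2)$ bits recovers none of the loss.

The curve and the one-vector rule are due to Kinouchi and Caticha [7], who optimized among rules that add a weighted copy of the new observation to the estimate. The version with reversed labels is in [3], and comparisons with batch learning, including the factor two, are familiar in that literature; see [7], [9]. For the step used in [4] the corresponding calculation gives $3/(2\alpha)$ [2]. These calculations do not bound the performance of learners of any other form, and that is the contribution of the present paper.

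Lower bounds for arbitrary learners with subquadratic memory were obtained by Raz [11] for parities, and by Sharan, Sidford and Valiant [13] and in [8] for linear regression. Dagan, Kur and Shamir [5] gave one for separating a specially constructed data set presented in a fixed order. These results concern orders of magnitude. In our problem linear memory already gives the optimal order $m/n$, so everything depends on the constant. I know of no earlier bound for general learners in this problem that exceeds the bound for unlimited memory.

In the proof an observer runs the optimal rule alongside the given learner. We show that the two together acquire essentially no more information than the accuracy of the optimal rule already accounts for. The main step is Lemma 3, a sharp bound on the information in a short summary of a block of observations. Cutting the stream into blocks and drawing independent copies from a posterior distribution are established devices (see, for instance, [13] and [1]), and Lemma 2 is a conditional central limit theorem of the kind found in [12].

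**2. Notation and assumptions.** The two categories are denoted by $\pm1$, and $\beta\in[0,\frac12)$ is fixed and known. The separable case is $\beta=0$.

ASSUMPTION. *There is a unit vector $B^*$ in $\mathbb R^m$ such that*

(a) *the attribute vectors $X_1,X_2,\dots$ are independent $N(0,I_m)$, and independent of $B^*$;*

(b) *the label $Y_t$ is $\operatorname{sign}(B^*\cdot X_t)$, reversed with probability $\beta$ independently of everything else.*

A *learner with $b$ bits* has at most $2^b$ states. Its state at time $t$ is an arbitrary measurable function of $t$, its previous state and $(X_t,Y_t)$. Its state at time $n$ determines a classifier, which need not be linear. It may also use independent random numbers, free of charge. Its *error* is the probability that the classifier differs from $\operatorname{sign}(B^*\cdot X)$ at a fresh $X$. Let $\mathcal E(m,n,b)$ be the infimum of the expected error over these learners when $B^*$ is uniform on the sphere. A hyperplane whose normal makes the angle $\omega$ with $B^*$ has error $\omega/\pi$.

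Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

$$\Phi_\beta=\beta+(1-2\beta)\Phi,\qquad g=\frac{\Phi_\beta'}{\Phi_\beta},\qquad F(t)=\frac{\Phi_\beta'(t)^2}{\Phi_\beta(t)\Phi_\beta(-t)}.$$

The function $F$ is positive, continuous, bounded and integrable, and $g$ has bounded first and second derivatives. If $z$ is standard normal and $Y$ is $\operatorname{sign}(t+z)$ reversed with probability $\beta$, direct integration gives

$$E(z\mid Y)=Yg(Yt),\qquad E\,g(Yt)^2=F(t).\tag{1}$$

For $0<\omega\le\pi/2$ and $h$ standard normal, define

$$A(\omega)=EF(h\cot\omega),\qquad \tau(\omega)=\int_\omega^{\pi/2}\frac{2\cot v}{A(v)}\,dv .$$

Since $A(\omega)=\tan\omega\int F(t)\varphi(t\tan\omega)\,dt$ for $\omega<\pi/2$, the ratio $A(\omega)/\omega$ extends to a positive continuous function on $[0,\pi/2]$. Its value at zero is $c_\beta=(2\pi)^{-1/2}\int F$. Hence $\tau$ has a decreasing inverse $\omega(\alpha)$, $0\le\alpha<\infty$. The learning curve is

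$$e(\alpha)=\omega(\alpha)/\pi,\qquad\text{and}\qquad e(\alpha)\sim\frac{2}{\pi c_\beta\,\alpha}\quad(\alpha\to\infty).\tag{2}$$

Numerically, $2/(\pi c_0)\approx0.883$. We shall use two consequences of these formulas. First, $(1+\alpha)e(\alpha)$ is continuous and positive with a positive limit, so that

$$e(\alpha')/e(\alpha)\to1\quad\text{uniformly as}\quad(\alpha'-\alpha)/(1+\alpha)\to0.\tag{3}$$

Second, uniformly as $\sin\omega'/\sin\omega\to1$,

$$\tau(\omega')-\tau(\omega)=\frac{1+o(1)}{A(\omega)}\,\log\frac{\sin^2\omega}{\sin^2\omega'}.\tag{4}$$

Logarithms are natural. The letters $H$, $I$ and $D$ denote entropy, mutual information and Kullback–Leibler divergence. We use the variational inequality

$$E_Pf\le D(P\|Q)+\log E_Q\exp f.\tag{5}$$

**3. The algorithms.** The first rule is that of [7] and [3]. The second is a form of it that works in blocks.

(I) *The one-vector rule.* Let $B_0=0$ and $s_t=\sin\omega(t/m)$. If $(X,Y)$ is observation $t+1$, put

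$$B_{t+1}=B_t+\frac{s_t}{m}\,g\!\left(\frac{Y\,B_t\cdot X}{s_t}\right)YX .$$

For $\beta=0$, $g(t)$ is a smooth version of $\max(-t,0)$. Since $|X|^2$ is close to $m$, this is a smoothed form of the correction made in [4].

(II) *The block step.* This has parameters $\omega<\pi/2$, $\ell$ and $T\ge1$. It starts from a unit vector $u$ and reads $\ell$ observations. Put $r=\tan\omega$ and write $X_i=h_iu+G_i$, with $G_i$ orthogonal to $u$. Call the observation *near* if $|h_i|\le Tr$, and *far* otherwise. Let $a_i=Y_i\,g(Y_ih_i/r)$ for near observations and $a_i=0$ for far ones. The new estimate is

$$u'=\frac{u+rw}{|u+rw|},\qquad w=\frac1m\sum_{i=1}^{\ell}a_iG_i .$$

Only $u$ and the running sum need be stored. With this step we associate the numbers

$$A_T(\omega)=E[F(h/r);\,|h|\le Tr],\qquad \lambda=\ell A_T(\omega)/m .$$

**4. Convergence properties of the algorithms.** The following lemma is needed for both theorems.

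LEMMA 1. *Fix $\bar\omega<\pi/2$ and $T$. Consider a block step with $\omega\le\bar\omega$ and $\ell r/m\le\kappa\le1$. Suppose that $B^*$ is a positive multiple of $u+r\xi$, where $\xi\perp u$ and $x=|\xi|\le2$. There is a function $\Psi$, depending on the parameters of the step, for which the following hold uniformly.*

(a) *For each $\varepsilon>0$ there is a $c>0$ such that, for large $m$ and except with probability $\exp(-cm)$, the length of $w$ is bounded by a constant and*

$$\left|\frac{\sin^2\angle(u',B^*)}{\sin^2\omega}-\Psi(x)\right|\le\varepsilon .$$

*If $\kappa$ is small enough, the angle is acute on the same event.*

(b) *$\Psi$ has bounded derivative on $[\frac12,2]$, and $\Psi(1)=1-\lambda+O(\lambda^2)$, the last constant depending on $\bar\omega$ only.*

(c) *If $\kappa$ is small enough, $\Psi(x)\le\Psi(1)$ for $0\le x\le1$.*

PROOF. Let $p$ be the component of $w$ along $\xi$, and let $q$ be the squared length of the remainder. (If $\xi=0$, use any direction orthogonal to $u$.) The angle is that between $(1,rx,0)$ and $(1,rp,r\sqrt q)$. The ratio in (a) therefore equals

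$$\Lambda(x,p,q)=\frac{(1+r^2)\,[(x-p)^2+q(1+r^2x^2)]}{(1+r^2x^2)(1+r^2p^2+r^2q)} .$$

Let $z_i$ be the component of $G_i$ along $\xi$, so that $Y_i$ is $\operatorname{sign}(h_i+rxz_i)$, possibly reversed. Then $p=m^{-1}\sum a_iz_i$, and $q$ is $m^{-1}\sum a_i^2$ times an independent $\chi^2_{m-2}/m$.

The $a_i$ are bounded, and each vanishes outside an event of probability at most $Tr$ which is independent of $z_i$. As $\ell r\le m$, Bernstein's inequality shows that $p$ and $q$ lie within any fixed distance of

$$\bar p(x)=(\ell/m)\,Ea_1z_1,\qquad \bar q(x)=(\ell/m)\,Ea_1^2,$$

except with probability $\exp(-cm)$. These two functions are $O(\kappa)$. Their derivatives on $[\frac12,2]$ are also $O(\kappa)$, as one sees by differentiating the normal density of $xz_1$. By (1), $\bar p(1)=\bar q(1)=\lambda$.

Put $\Psi(x)=\Lambda(x,\bar p(x),\bar q(x))$. This gives (a), since $1+r^2xp>0$ for small $p$. It gives (b) because

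$$\Psi(1)=\frac{1-\lambda+\lambda^2+r^2\lambda}{1+r^2\lambda+r^2\lambda^2}.$$

Finally, $\Lambda(x,0,0)=(1+r^2)x^2/(1+r^2x^2)$ is increasing, with derivative bounded away from zero on $[\frac12,1]$. It differs from $\Psi$ by $O(\kappa)$ on $[0,1]$, and the derivatives differ by $O(\kappa)$ on $[\frac12,1]$. This proves (c). ∎

THEOREM 1. *The following hold for every $B^*$ as $m\to\infty$.*

(a) *If $n/m\to\alpha\in(0,\infty)$, the expected error of the one-vector rule tends to $e(\alpha)$. The rule can be run with $O(m\log m)$ bits.*

(b) *If $\log n=o(m)$ and $\varepsilon>0$, a learner which stores two vectors, using $O(m\log(mn))$ bits, has expected error at most $(1+\varepsilon)\,e(n/m)$ for all large $m$.*

PROOF. (a) Put $P=B_t\cdot B^*$ and $Q=|B_t|^2$, and stop the process if $Q$ exceeds 2. For the next observation let $U=B^*\cdot X$, $V=B_t\cdot X$ and $\Gamma=s_tYg(YV/s_t)$. The increment of $(P,Q)$ has conditional mean

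$$m^{-1}\big(E\,\Gamma U,\ E(2\Gamma V+\Gamma^2)\big)+O(m^{-2})$$

and conditional second moment $O(m^{-2})$. Given $(U,Y)$, the variable $V$ is normal with mean $PU$ and variance $Q-P^2$. Since $g'$ and $g''$ are bounded and $s_t$ is bounded away from zero, the drift is Lipschitz on $\{P^2\le Q\le2\}$. It is also continuous in $t/m$. By the inequalities of Doob and Gronwall, $(P,Q)$ follows the corresponding differential equation, uniformly in probability.

Write $s=\sin\omega$ with $\omega=\omega(t/m)$. At $P=Q=1-s^2$ we have $U=V+sz$, with $z$ standard normal and independent of $V$, and $\Gamma=sE(z\mid V,Y)$ by (1). Thus $E\,\Gamma V=0$, and both components of the drift equal $s^2A(\omega)$. By the definition of $\tau$, this is the derivative of $1-s^2$ with respect to $t/m$. The solution is therefore $P=Q=\cos^2\omega(t/m)$, and $\angle(B_n,B^*)\to\omega(\alpha)$ in probability.

Rounding the coordinates to multiples of $m^{-2}$ adds $O(m^{-3/2})$ to each increment. Clipping them to $[-2,2]$ has no effect before the process is stopped. Neither changes the limit.

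(b) Fix a small $\eta>0$. If $n<\eta m$, a constant classifier will do. Otherwise let $u_0$ be the direction of $\sum Y_iX_i$ over the first $\lceil\eta m\rceil$ observations. Except with probability $\exp(-cm)$, the component of this sum along $B^*$ is at least a positive multiple of $m$ and its length is $O(m)$. Then $\angle(u_0,B^*)\le\omega_0$ for a constant $\omega_0<\pi/2$.

Choose $T$ so that $A_T\ge(1-\eta)A$ on $(0,\omega_0]$, and then choose $\kappa$ small. Perform block steps with parameters $\omega_j$, $\ell_j$, $T$, where

$$\ell_j=\lfloor\kappa m\cot\omega_j\rfloor,\qquad \tau(\omega_{j+1})=\tau(\omega_j)+(1-2\eta)\ell_j/m .$$

The numbers $\mu_j=\ell_jA(\omega_j)/m$ lie between two positive constant multiples of $\kappa$. For small $\kappa$, (4) and Lemma 1(b) give

$$\frac{\sin^2\omega_{j+1}}{\sin^2\omega_j}\ge1-(1-\tfrac32\eta)\mu_j,\qquad \Psi(1)\le1-(1-\eta)\mu_j+O(\kappa^2).$$

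The first quantity exceeds the second by at least a positive constant. By Lemma 1(a) and (c), $\angle(u_j,B^*)\le\omega_j$ for every completed block, except with probability $(n+1)\exp(-cm)$, which is $o(e(n/m))$. The same margin absorbs rounding of all coordinates to $O(\log(mn))$ bits, since with overwhelming probability $|X_t|\le m$ for all $t\le n$.

The unfinished block has length $O(\kappa(m+n))$. For small $\kappa$ the last completed block therefore has $\tau(\omega_j)\ge n/m-O(\eta)(1+n/m)$. The assertion follows from (3). ∎

**5. Optimality of the algorithms.** In the next two lemmas $d\ge16$ and $1\le k\le d/4$. We write $\nu=N(0,I_d/d)$ and $\gamma=N(0,I_k)$, using the same letters for the densities. Let $\xi$ be a bounded random vector in $\mathbb R^d$ whose law has divergence $\Delta<\infty$ from $\nu$. Let $G$ be an independent $k\times d$ matrix of independent standard normal variables, and put $z=G\xi$.

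LEMMA 2. $\ E\,D(\mathcal L(z\mid G)\,\|\,\gamma)\le(k/d)(\Delta+k+1)$.

PROOF. Let $O$ be a uniformly distributed orthogonal matrix with rows $o_i$, independent of $\xi$. The numbers $H(o_i\cdot\xi\mid o_1\cdot\xi,\dots,o_{i-1}\cdot\xi,O)$ sum to $H(\xi)$. They decrease with $i$, by exchangeability and because conditioning reduces entropy. The first $k$ of them thus sum to at least $(k/d)H(\xi)$; this is Han's argument [6].

The matrix $(GG^{\mathsf T})^{-1/2}G$ is distributed as the first $k$ rows of $O$. Hence

$$H(z\mid G)\ge\frac kdH(\xi)+\tfrac12E\log\det GG^{\mathsf T}.$$

Now $H(\xi)=-\Delta+\frac d2\log(2\pi/d)+\frac d2E|\xi|^2$ and $E|z|^2=kE|\xi|^2$. The expected divergence is therefore at most

$$\frac kd\Delta-\tfrac12E\log\det(GG^{\mathsf T}/d).$$

The determinant of $GG^{\mathsf T}$ is distributed as a product of $\chi^2$ variables with $d,\dots,d-k+1$ degrees of freedom. By Jensen's inequality, $E\log\chi^2_j\ge-\log E(1/\chi_j^2)=\log(j-2)$. The last term above is thus at most $-\frac k2\log(1-(k+1)/d)\le k(k+1)/d$. ∎

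LEMMA 3. *Suppose also that $\big||\xi|^2-1\big|\le\varepsilon\le\frac14$ surely. Let $t_1,\dots,t_k$ be real numbers, and let $Y_i$ be $\operatorname{sign}(t_i+z_i)$, reversed independently with probability $\beta$. Let $M$ be a function of $(G,Y)$ with at most $2^b$ values, where $1\le b\le d^2/64$. Then*

$$I(\xi;M,Y)\le\frac12\sum_{i=1}^kF(t_i)+C\Big\{\sqrt b+\varepsilon k+\frac kd(\Delta+k)\Big\},$$

*where $C$ depends on $\beta$ only.*

PROOF. Consider a reference experiment in which $z$ has law $\gamma$ and $Y$ is produced from $z$ in the same way. In that experiment let $P_0$ be the law of $Y$, let $\rho_y$ be the density of $z$ given $Y=y$, and let $a(y)$ be its mean. Thus $\rho_y(z)/\gamma(z)=P(y\mid z)/P_0(y)$. There is a constant $K=K(\beta)$ such that

$$\int\exp\{v\cdot(z-a(y))\}\,\rho_y(z)\,dz\le\exp(K|v|^2/2)\qquad(v\in\mathbb R^k).\tag{6}$$

Indeed, $\rho_y$ is a product. If $\beta=0$, each factor and each of its exponential tilts is a unit normal restricted to a half-line, and so has variance at most one. Then $K=1$. If $\beta>0$, each factor is at most $\varphi/\beta$, so its tails are uniformly subgaussian.

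*Step 1: copies from the posterior.* Let $R=\lceil\sqrt b\rceil\le d/4$. Given $(G,Y)$, draw $\xi^1,\dots,\xi^R$ independently from the true conditional law of $\xi$, and call this family $\Xi$. Each triple $(\xi^j,G,Y)$ has the law of $(\xi,G,Y)$. By conditional independence and the chain rule,

$$R\,I(\xi;G\mid M,Y)\ge I(\Xi;G\mid M,Y)\ge I(\Xi;G\mid Y)-b=I(\Xi,Y;G)-I(Y;G)-b .$$

Since $\xi$ and $G$ are independent, $I(\xi;M,Y)=I(\xi;Y\mid G)-I(\xi;G\mid M,Y)$. Moreover,

$$I(\xi;Y\mid G)+I(Y;G)=I(Y;\xi,G)\le E\log\frac{P(Y\mid z)}{P_0(Y)}.$$

Combining these relations, we obtain

$$I(\xi;M,Y)\le\frac bR+E\log\frac{\rho_Y(z)}{\gamma(z)}-\frac1R\,I(\Xi,Y;G).\tag{7}$$

*Step 2: what the copies reveal about $G$.* Put $z^j=G\xi^j$. Let $\sigma_j$ be the distance from $\xi^j$ to the span of $\xi^1,\dots,\xi^{j-1}$; it is almost surely positive. Let $s^j$ be the image under $G$ of the projection of $\xi^j$ on this span. Then $s^j$ is a linear combination of $z^1,\dots,z^{j-1}$, with coefficients determined by $\Xi$. Write $f_j$ for the density of $N(s^j,\sigma_j^2I_k)$.

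If $G$ were independent of $(\Xi,Y)$, the density of $z^j$ given $\Xi,Y,z^1,\dots,z^{j-1}$ would be $f_j$. Hence $\prod_j\rho_Y(z^j)/f_j(z^j)$ has mean one under the product of the two marginal laws. By (5),

$$I(\Xi,Y;G)\ge\sum_{j=1}^RE\log\frac{\rho_Y(z^j)}{f_j(z^j)} .$$

On substituting in (7), the terms in $\rho_Y$ cancel, and

$$I(\xi;M,Y)\le\frac bR+\frac1{2R}\sum_{j=1}^RE\Big[\,|z^j|^2-\frac{|z^j-s^j|^2}{\sigma_j^2}-k\log\sigma_j^2\Big].\tag{8}$$

The first term in brackets has mean at most $(1+\varepsilon)k$. We estimate the other two.

*Step 3: the second term.* Write $a=a(Y)$, and let $\Pi$ be the projection on the span of $a,z^1,\dots,z^{j-1}$. Its rank is at most $R$, and

$$|z^j-s^j|^2\ge|z^j-a|^2-|\Pi(z^j-a)|^2 .$$

In the reference experiment $E(z_i-a_i)^2=1-F(t_i)$ by (1), and $E(z_i-a_i)^4\le48$. In the true experiment $z_i$ is $N(0,|\xi|^2)$ given $\xi$, and this law has $\chi^2$-divergence $O(\varepsilon^2)$ from $N(0,1)$. Schwarz's inequality, applied to each coordinate, gives

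$$E|z^j-a|^2\ge k-\sum_iF(t_i)-C\varepsilon k .$$

Next take $v=\Pi\zeta/\sqrt{2K}$ in (6), and average over a standard normal $\zeta$. For fixed $\Pi$ this yields

$$\int\exp\{|\Pi(z-a)|^2/(4K)\}\,\rho_Y(z)\,dz\le2^{R/2}.$$

Given $G,Y,\xi^1,\dots,\xi^{j-1}$, the projection $\Pi$ is fixed and $z^j$ has law $\mathcal L(z\mid G,Y)$. So by (5),

$$E|\Pi(z^j-a)|^2\le4K\{R+E\,D(\mathcal L(z\mid G,Y)\,\|\,\rho_Y)\}.$$

The two experiments produce $Y$ from $z$ in the same way. By the chain rule, the last expectation is therefore at most $E\,D(\mathcal L(z\mid G)\|\gamma)$, which is bounded in Lemma 2. Since $\sigma_j^2\le1+\varepsilon$, we conclude that

$$E\,\frac{|z^j-s^j|^2}{\sigma_j^2}\ge k-\sum_iF(t_i)-C\Big\{R+\varepsilon k+\frac kd(\Delta+k)\Big\}.\tag{9}$$

*Step 4: the third term.* Put $i=j-1$ and $x=\sigma_j^2/|\xi^j|^2$. If $\xi^j$ had law $\nu$, with the earlier copies fixed, $x$ would have the beta law with parameters $(d-i)/2$ and $i/2$ (or equal 1 if $i=0$). Then

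$$E_\nu\,x^{-d/4}=\frac{\Gamma(d/2)}{\Gamma(d/2-i/2)}\cdot\frac{\Gamma(d/4-i/2)}{\Gamma(d/4)}\le8^{i/2},$$

because $i\le d/4$ and $\log(v/2)\le(\log\Gamma)'(v)\le\log v$ for $v\ge2$. The actual conditional law of $\xi^j$ has expected divergence $\Delta+I(\xi;Y\mid G)\le\Delta+k$ from $\nu$. By (5), $\frac d4E\log(1/x)\le\Delta+k+2R$. Hence

$$-k\,E\log\sigma_j^2\le C\Big\{R+\varepsilon k+\frac kd(\Delta+k)\Big\}.\tag{10}$$

Substituting (9) and (10) in (8) proves the lemma. ∎

THEOREM 2. *For every $\varepsilon>0$ there is a $c=c(\varepsilon,\beta)>0$ such that*

$$\mathcal E(m,n,b)\ge(1-\varepsilon)\,e(n/m)$$

*for all $m\ge1/c$, all $b\le cm^2$ and all $n$.*

PROOF. It suffices to treat an arbitrary sequence of learners with $m\to\infty$, $b=o(m^2)$ and $n=n(m)$. As we are bounding an average error, their random numbers may be fixed.

We choose a small $\eta>0$, then a large $T$, and then a large integer $N$. In this proof $C$ depends on $\beta$ and $\eta$ only, and $o(\cdot)$ refers to $m\to\infty$ with $\eta,T,N$ fixed. Replace $n$ by the least multiple of $N$ above $n+\eta m$, letting the learner ignore the added observations, and put $\alpha=n/m\ge\eta$. By (3), it is enough to show that the expected error is eventually at least $(1-\eta)\,e((1+2\eta)\alpha)$.

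*Step 1: the observer.* Divide the observations into $N$ blocks of length $\ell=n/N$. Let $\omega_0=\omega(\eta\alpha)$, which is at most $\bar\omega=\omega(\eta^2)<\pi/2$. Let $r_j$, $\lambda_j$, $\Psi_j$ belong to the block step with parameters $\omega_j,\ell,T$, and define

$$\sin^2\omega_{j+1}=\Psi_j(1)\sin^2\omega_j .$$

By (2), $\alpha\tan\omega_0\le C$. For large $N$ it follows inductively that $\omega_j/2\le\omega_{j+1}\le\omega_j$, and that

$$\ell r_j\le\frac{Cm}N,\qquad \lambda_j\le\frac CN,\qquad \Big|\log\frac{\sin^2\omega_j}{\sin^2\omega_{j+1}}-\lambda_j\Big|\le C\lambda_j^2 .\tag{11}$$

Since $A_T\le A$, (4) gives $\tau(\omega_{j+1})-\tau(\omega_j)\le(1+\eta)\ell/m$ for large $N$. Hence

$$\omega_N\ge\omega((1+2\eta)\alpha).\tag{12}$$

We shall construct increasing $\sigma$-fields $\mathcal F_0,\dots,\mathcal F_N$ with the following properties.

(i) $\mathcal F_j$ determines the state of the learner after $j$ blocks.

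(ii) $\mathcal F_j$ determines a unit vector $u_j$ such that $|\angle(u_j,B^*)/\omega_j-1|$ is surely bounded by a nonrandom $o(1)$.

(iii) The attribute vectors and reversals in later blocks are independent of $(B^*,\mathcal F_j)$.

Put $d=m-1$ and define the *excess information*

$$\Delta_j=I(B^*;\mathcal F_j)+d\log\sin\omega_j .$$

By (ii), $B^*$ is a positive multiple of $u_j+r_j\xi$, where $\xi\in u_j^\perp\cong\mathbb R^d$ and $|\xi|=1+o(1)$. In the coordinate $\xi$, the uniform law on the sphere has density $r_j^d(1+r_j^2|\xi|^2)^{-m/2}/|S^{m-1}|$ on the hemisphere about $u_j$. By Stirling's formula, at $|\xi|=1+o(1)$ this equals $\nu(\xi)\sin^d\omega_j\exp o(m)$. Consequently, for every $\mathcal G\supset\mathcal F_j$,

$$E\,D(\mathcal L(\xi\mid\mathcal G)\,\|\,\nu)=\Delta_j+I(B^*;\mathcal G\mid\mathcal F_j)+o(m).\tag{13}$$

By a *hint at angle $\omega$* we mean a vector drawn uniformly from the band of unit vectors whose angle with $B^*$ lies in $[(1-1/m)\omega,\omega]$. The band has uniform measure $\sin^d\omega\,\exp o(m)$. Let $u_0$ be a hint at angle $\omega_0$, and let it generate $\mathcal F_0$. Then $\Delta_0=o(m)$.

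*Step 2: one block.* Suppose $\mathcal F_j$ has been constructed, and apply the block step to $u_j$ and the next block. Information is disclosed in three stages.

First disclose all the $h_i$, and the pairs $(G_i,Y_i)$ of the far observations. Call the resulting $\sigma$-field $\mathcal G$. The $h_i$ are independent of $(B^*,\mathcal F_j)$. Given these, the far pairs are independent, and each $G_i$ by itself carries no information. The information disclosed is thus at most the sum of the conditional entropies of the unreversed far labels, given the $h_i$. As $|\xi|\le2$, such a label differs from $\operatorname{sign}h_i$ with probability at most $\Phi(-|h_i|/(2r_j))$. Its entropy is therefore at most $2\exp(-h_i^2/(16r_j^2))$. Integrating over $|h_i|>Tr_j$ and using (11), we find

$$J:=I(B^*;\mathcal G\mid\mathcal F_j)\le\frac{Cm}N\exp(-T^2/16).\tag{14}$$

Second, disclose the labels $Y$ of the near observations and a message $M$. The message consists of the learner's state at the end of the block and the vector $w$, with coordinates clipped to $[-m,m]$ and rounded to multiples of $1/m$. It has $b+O(m\log m)=o(m^2)$ bits.

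Let $k$ be the number of near observations and $G$ the matrix of their $G_i$. Given $\mathcal G$, this matrix is standard normal and independent of $\xi$, and $M$ is a function of $(G,Y)$. We are in the setting of Lemma 3, with $t_i=h_i/r_j$. Note that

$$E\sum_{i\ \mathrm{near}}F(t_i)=m\lambda_j .$$

The count $k$ is binomial with mean at most $T\ell r_j$. By (11) there is a number $k_0=CTm/N$ which is at least twice this mean, and $k_0\le d/4$ for large $N$. When $k>k_0$ we bound the information by $I(\xi;Y\mid G)\le k$, and $E(k;\,k>k_0)=o(m)$ by the inequalities of Chebyshev and Schwarz. When $1\le k\le k_0$ we apply Lemma 3 conditionally on $\mathcal G$. Averaging and using (13),

$$I(B^*;M,Y\mid\mathcal G)\le\frac{m\lambda_j}2+\frac{CT}N\Big(\Delta_j+J+\frac{CTm}N\Big)+o(m).\tag{15}$$

Third, compute $u'$ from the rounded $w$. With probability tending to one, rounding moves $u'$ by $o(r_j)$. So by Lemma 1(a) and (b), $\angle(u',B^*)/\omega_{j+1}\to1$ in probability. Choose a tolerance tending to zero so slowly that it is exceeded with probability $o(1)$, and disclose whether it is exceeded. If it is not, let $u_{j+1}=u'$. If it is, let $u_{j+1}$ be a hint at angle $\omega_{j+1}$.

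Such a hint lies within angle $3\omega_j$ of $u_j$, and this cap has at most $C^m$ times the measure of the band. Comparison with the uniform law on the cap shows that the third stage discloses information at most $\log2+o(1)\cdot Cm=o(m)$.

Let $\mathcal F_{j+1}$ contain everything disclosed. Properties (i)–(iii) are preserved. By (11),

$$d\log\frac{\sin\omega_{j+1}}{\sin\omega_j}\le-\frac{m\lambda_j}2+\frac{Cm}{N^2}+o(m),$$

and this cancels the leading term of (15). Therefore

$$\Delta_{j+1}\le\Big(1+\frac{CT}N\Big)\Delta_j+\frac{Cm}N\Big(\exp(-T^2/16)+\frac{T^2}N\Big)+o(m).$$

After $N$ steps,

$$\limsup\frac{\Delta_N}m\le C\exp(CT)\Big(\exp(-T^2/16)+\frac{T^2}N\Big).$$

Given any $\delta>0$, we can make the right side smaller than $\delta$ by choosing first $T$ and then $N$.

*Step 3: the final classifier.* Write a fresh attribute vector as $hu_N+G$, and put $r=r_N$. Its correct category is $\operatorname{sign}(h+rG\cdot\xi)$. Let $W$ be the total variation distance between $\mathcal L(G\cdot\xi\mid G,\mathcal F_N)$ and $N(0,1)$. It is independent of $h$. By (13), Lemma 2 with $k=1$, and Pinsker's inequality, $EW\le\sqrt\delta$ for large $m$.

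Given $h$, $G$ and $\mathcal F_N$, the learner's answer is fixed, while each category has probability at least $\Phi(-|h|/r)-W$. Also $E\,\Phi(-|h|/r)=\omega_N/\pi$. Counting only the errors with $|h|\le Lr$, we see that the expected error is at least

$$\frac{\omega_N}\pi-r\int_L^\infty\Phi(-t)\,dt-rL\sqrt\delta .$$

Since $r\le C\omega_N$, this exceeds $(1-\eta)\omega_N/\pi$ for suitable $L$ and $\delta$ depending only on $\beta$ and $\eta$. Together with (12), this completes the proof. ∎

To compare with unlimited memory we quote the Bayes learning curve. It was calculated for $\beta=0$ by Opper and Haussler [10], and established rigorously for generalized linear models, including the present one, by Barbier et al. [1]. In our notation, if $n/m\to\alpha$ and $\alpha$ lies outside a countable set, then $\mathcal E(m,n,\infty)\to\omega^*/\pi$, where $\omega^*\in(0,\pi/2)$ satisfies

$$\cos^2\omega^*=\alpha A(\omega^*).\tag{16}$$

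Neither theorem above depends on this result.

COROLLARY. *Let $b=b(m)$ satisfy $b/(m\log m)\to\infty$ and $b/m^2\to0$. Let $n_b(m,\varepsilon)$ and $n_\infty(m,\varepsilon)$ be the least sample sizes that allow expected error at most $\varepsilon$ with $b$ bits and with unlimited memory, respectively. Then the upper and lower limits of $n_b/n_\infty$ as $m\to\infty$ both tend to $2$ as $\varepsilon\to0$.*

PROOF. The optimal errors are nonincreasing in $n$. By Theorems 1 and 2, $n_b/m\to\tau(\pi\varepsilon)$, which is asymptotic to $2/(\pi c_\beta\varepsilon)$. In (16), $A(\omega^*)\le1/\alpha$ forces $\omega^*\to0$ as $\alpha\to\infty$, and then $\omega^*\sim1/(c_\beta\alpha)$. The upper and lower limits of $n_\infty/m$ are therefore both asymptotic to $1/(\pi c_\beta\varepsilon)$. ∎

**6. Conclusions.** The factor two has a short explanation. Let $H_2$ be the binary entropy function. An observation at standardized distance $t$ from the current hyperplane carries information $f(t)=H_2(\Phi_\beta(t))-H_2(\beta)$. By Lemma 3, a small memory retains essentially at most $F(t)/2$ of it. Differentiation gives $f''+tf'=-F$, whence $\int f=\int F$. Late in learning the relevant values of $t$ are spread almost uniformly, so exactly half of the information can be kept.

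Breiman and Wurtele suggested that sampling by categories might speed up learning. Under the present assumption it cannot improve on Theorem 2. The vector $YX$ is independent of $Y$, so a learner can simulate a draw from either category by changing the sign of an ordinary observation.

The restriction on memory cannot be relaxed by more than a logarithmic factor. When $n/m$ is bounded, $O(m^2\log m)$ bits record the whole sample so accurately that, with probability tending to one, redrawing each attribute vector within its rounding cell changes no category. The curve (16) is then attainable. The transition between the two curves remains to be determined, as does the loss in fixed dimension or for other attribute distributions.

REFERENCES

[1] BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. and ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Nat. Acad. Sci. U.S.A.* **116** 5451–5460.

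[2] BIEHL, M. and RIEGLER, P. (1994). On-line learning with a perceptron. *Europhys. Lett.* **28** 525–530.

[3] BIEHL, M., RIEGLER, P. and STECHERT, M. (1995). Learning from noisy data: an exactly solvable model. *Phys. Rev. E* **52** R4624–R4627.

[4] BREIMAN, L. and WURTELE, Z. S. (1964). Convergence properties of a learning algorithm. *Ann. Math. Statist.* **35** 1819–1822.

[5] DAGAN, Y., KUR, G. and SHAMIR, O. (2019). Space lower bounds for linear prediction in the streaming model. *Proc. Conference on Learning Theory* 929–954.

[6] HAN, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* **36** 133–156.

[7] KINOUCHI, O. and CATICHA, N. (1992). Optimal generalization in perceptrons. *J. Phys. A* **25** 6243–6250.

[8] OPENAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

[9] OPPER, M. (1996). On-line versus off-line learning from random examples: general results. *Phys. Rev. Lett.* **77** 4671–4674.

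[10] OPPER, M. and HAUSSLER, D. (1991). Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.* **66** 2677–2680.

[11] RAZ, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *Proc. 57th IEEE Symposium on Foundations of Computer Science*. arXiv:1602.05161.

[12] REEVES, G. (2017). Conditional central limit theorems for Gaussian projections. *Proc. IEEE International Symposium on Information Theory*.

[13] SHARAN, V., SIDFORD, A. and VALIANT, G. (2019). Memory-sample tradeoffs for linear regression with small error. *Proc. 51st ACM Symposium on Theory of Computing*. arXiv:1904.08544.
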